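\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\bfc}{{\boldsymbol c}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\bfz}{{\boldsymbol z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\ded}{d_{\textup{ed}}}

\begin{document}
\title{From List Recovery to Insertions/Deletions:\\ A Simpler Proof and Shorter Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Banerjee, Con, Wachter-Zeh and Yaakobi showed that a $(\rho,2\rho n+1,L)$-list-recoverable code of length $n$, with $\rho n$ an integer, can be list decoded from $\rho n$ insertions and deletions with list size $L$, using one call to list recovery. We simplify their already short proof, keeping the same decoder, running time and unique-decoding guarantee. Our argument is a single chain of inequalities that treats the codeword and the received word alike. It does not count insertions and deletions separately, and it needs no extra step for a boundary case that the original argument omits. With windows adapted to the received length, the same argument lowers the input list size from $2\rho n+1$ to $\rho n+1$. For $0<\rho<1/2$ and alphabets with more than $\rho n$ symbols, no smaller input list size works for all codes and all $L$.
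\end{abstract}

\section{Introduction}

An error-correcting code adds redundancy to a message so that it can be read after corruption. Under substitutions and erasures, the receiver knows which coordinate each received symbol belongs to. Under \emph{insertions and deletions} (insdels), this information is lost. For example, deleting the first symbol of $010101$ and appending a $0$ gives $101010$, which differs from the original in every coordinate.

Codes for such errors go back to Levenshtein~\cite{Lev}, and DNA-based storage has renewed interest in them; see the survey~\cite{HS}. Several decoders deal with the unknown positions by collecting candidates for each coordinate and then running \emph{list recovery}. Haeupler, Shahrasbi and Sudan~\cite{HSS} obtain the candidates from a synchronization string attached to the codeword. Hayashi and Yasunaga~\cite{HY} obtain them from an inner code.

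Banerjee, Con, Wachter-Zeh and Yaakobi~\cite{BCWY} showed that the code need not be modified. To correct $t$ insdels, their decoder takes as candidates for coordinate $i$ the received symbols within $t$ positions of $i$. This gives efficient decoding of $[n,k]$ Reed--Solomon (RS) codes when $tk$ is at most a small constant times $n$. More recently, Fan, Kuijper and Zhu~\cite{FKZ} decoded MDS codes of fixed dimension up to their full insdel capability, by a method that does not use list recovery.

This paper concerns the general reduction, \cite[Theorem~II.1]{BCWY}. The only proof of it that we know is the original one, which counts the deletions and the insertions and bounds the displacement of each surviving symbol. The same observation about displacements underlies the shifted Hamming distance filter of Xin et al.~\cite{Xin} for DNA read mapping.

We instead number the surviving symbols. There are $n-t$ intervals of $t+1$ consecutive positions in $\{1,\ldots,n\}$, and \emph{the $h$th interval contains the $h$th surviving symbol in both words}. This yields the $n-t$ agreements that list recovery requires.

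The ingredients are not new. Describing insdels by common subsequences is classical~\cite{Lev,WF}. The bound on the position of the $h$th symbol of a subsequence is folklore; it is used, for instance, in the deletion-only and insertion-only decoders of~\cite{FKZ}. The narrower windows of Section~\ref{sec:short} are the diagonal band in Ukkonen's edit distance algorithm~\cite{Ukk}.

\subsection{Preliminaries}

We write $[n]=\{1,\ldots,n\}$ and let $\Fq$ be the field with $q$ elements. A code is a set $\cC\subseteq\Fq^n$, not necessarily linear. Throughout, $L\geq1$, $\rho\in[0,1]$, and $t=\rho n$ is an integer, as in~\cite{BCWY}. For lists $S=(S_1,\ldots,S_n)$ with $S_i\subseteq\Fq$, let $d_H(\bfc,S)$ be the number of indices $i$ with $c_i\notin S_i$.

\begin{defi}
A code $\cC$ is \emph{$(\rho,\ell,L)$-list-recoverable} if the set $\{\bfc\in\cC : d_H(\bfc,S)\leq t\}$ has at most $L$ elements whenever all the lists have size at most $\ell$. A \emph{list-recovery algorithm} computes this set from $S$.
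\end{defi}

For $\ell\leq q$, requiring lists of size exactly $\ell$ defines the same codes, since shorter lists can be padded.

\begin{defi}
The \emph{edit distance} $\ded(\bfx,\bfy)$ is the length of a shortest sequence of insdels leading from $\bfx$ to $\bfy$. Put
\[
\cB(\bfy)=\{\bfc\in\cC : \ded(\bfc,\bfy)\leq t\}.
\]
We call $\cC$ a \emph{$(\rho,L)$-list decodable insdel code} if $|\cB(\bfy)|\leq L$ for all words $\bfy$.
\end{defi}

The least edit distance between two distinct codewords is denoted by $\ded(\cC)$.\footnote{The maximum in the corresponding definition of~\cite{BCWY} is a misprint.} Operations on symbols and indices have unit cost, and a word is given together with its length. Like~\cite{BCWY}, we use the standard dynamic program, which computes the edit distance of two words of length $O(n)$ in time $O(n^2)$~\cite{WF}. It enters only the running time.

\subsection{Our Results}

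We prove the following.
\begin{itemize}
\item For a $(\rho,2\rho n+1,L)$-list-recoverable code, the decoder of~\cite{BCWY} returns exactly $\cB(\bfy)$. This set has at most $L$ elements, and at most one if $2\rho n<\ded(\cC)$ (Theorem~\ref{thm:main}). This is the main theorem of~\cite{BCWY}; our contribution is the proof.
\item With different windows, $(\rho,\rho n+1,L)$-list-recoverability gives the same conclusions (Theorem~\ref{thm:short}).
\item If $0<\rho<1/2$ and $q>\rho n$, then for some $L$ there is a $(\rho,\rho n,L)$-list-recoverable code that is not a $(\rho,L)$-list decodable insdel code (Proposition~\ref{prop:tight}).
\end{itemize}
Since the original proof is short and elementary, the simplification is modest. Remark~\ref{rem:compare} says precisely what is saved. We do not treat the probabilistic channels of~\cite{BCWY}.

\section{Decoding Adversarial Insdels via a Common Subsequence}

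Algorithm~\ref{alg:decode} is the decoder of~\cite{BCWY} with $\ell=2t+1$. As there, the windows are cut off at position $n$. Our statement makes explicit that no codeword of $\cB(\bfy)$ is missed.

\begin{algorithm}[htb]
\caption{The window decoder of~\cite{BCWY}}
\label{alg:decode}
\DontPrintSemicolon
\KwIn{$\bfy\in\Fq^m$ and the radius $t$}
\KwOut{A set of codewords}
$S_i\gets\{y_j : j\in[m],\ j\leq n,\ |i-j|\leq t\}$ for $i\in[n]$\;
$\cL\gets$ the result of list recovery on $S_1,\ldots,S_n$\;
\Return $\{\bfc\in\cL : \ded(\bfc,\bfy)\leq t\}$\;
\end{algorithm}

\begin{thm}[{\cite[Theorem~II.1]{BCWY}}]\label{thm:main}
Suppose that $t=\rho n$ is an integer and that $\cC\subseteq\Fq^n$ is $(\rho,2t+1,L)$-list-recoverable in time $T$. For every $\bfy\in\Fq^m$, Algorithm~\ref{alg:decode} outputs $\cB(\bfy)$ in time $O(T+Ln^2)$, and $|\cB(\bfy)|\leq L$.

If in addition $t\leq\lfloor(\ded(\cC)-1)/2\rfloor$, then $|\cB(\bfy)|\leq1$.
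\end{thm}

\begin{IEEEproof}
Let $\bfc\in\cB(\bfy)$. Turn $\bfc$ into $\bfy$ by at most $t$ insdels, and let $\bfz$ be the subsequence of $\bfc$ that survives. Each of $\bfc$ and $\bfy$ consists of $\bfz$ and at most $t$ other symbols. So for every $h\in[n-t]$ the symbol $z_h$ exists, and its positions $i$ in $\bfc$ and $j$ in $\bfy$ satisfy
\begin{equation}\label{eq:key}
h\;\leq\; i,\,j\;\leq\; h+t\;\leq\; n .
\end{equation}
Hence $c_i=y_j\in S_i$. These $n-t$ positions $i$ are distinct, so $d_H(\bfc,S)\leq t$.

As $|S_i|\leq 2t+1$ for all $i$, list recovery gives $\cB(\bfy)\subseteq\cL$ and $|\cL|\leq L$, and the output is $\cB(\bfy)$. Two of its elements are at edit distance at most $2t$ by the triangle inequality, so they coincide if $2t<\ded(\cC)$.

The first two lines of the algorithm cost $O(n^2)+T$. If $m>2n$, the last line rejects all candidates on length alone. Otherwise it costs $O(n^2)$ for each of at most $L$ candidates.
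\end{IEEEproof}

\begin{remark}\label{rem:compare}
The proof in~\cite{BCWY} introduces the numbers $a$ of deletions and $b$ of insertions, bounds the displacement of a surviving symbol by $-a\leq j-i\leq b$, and infers that every surviving symbol lies in its list. For Algorithm~\ref{alg:decode} this inference can fail when $m>n$. If $\bfc=01$, $\bfy=001$ and $t=1$, then $c_2=1$ survives, but $S_2=\{0\}$. Completing that argument takes a second case: when $m>n$, at most $m-n=b-a$ surviving symbols lie beyond position $n$, so at most $a+(b-a)=b$ lists fail.

Inequality~\eqref{eq:key} replaces the two counters, the signed displacement, the length identity and the case distinction. The arguments for uniqueness and running time are essentially those of~\cite{BCWY}.

One can also repair the original proof by cutting the windows off at $m$, which may be what its authors intended. Our proof covers that variant word for word, since the lists only grow and still have size at most $2t+1$. For that variant the two proofs have similar length, and ours saves only the separate treatment of insertions and deletions.
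\end{remark}

\section{Decoding with Shorter Lists}\label{sec:short}

The proof of the main theorem is complete. This section shows that the same argument also determines the input list size that the reduction needs.

\subsection{Halving the Windows}

In~\eqref{eq:key} we allowed each word $t$ symbols outside $\bfz$. In fact the two words have at most $t$ such symbols together, and the received length limits how they are divided.

\begin{thm}\label{thm:short}
Suppose that $t=\rho n$ is an integer and that $\cC\subseteq\Fq^n$ is $(\rho,t+1,L)$-list-recoverable in time $T$. For every $\bfy\in\Fq^m$, the set $\cB(\bfy)$ has at most $L$ elements and can be computed in time $O(T+Ln^2)$. It has at most one element if $2t<\ded(\cC)$.
\end{thm}

\begin{IEEEproof}
If $|m-n|>t$, then $\cB(\bfy)$ is empty. Otherwise put
\[
t_1=\Big\lfloor\frac{t+n-m}{2}\Big\rfloor,\qquad
t_2=\Big\lfloor\frac{t+m-n}{2}\Big\rfloor ,
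\]
so that $t_1,t_2\geq0$ and $t_1+t_2\leq t$. Run Algorithm~\ref{alg:decode} with the lists
\begin{equation}\label{eq:short}
S_i=\{y_j : j\in[m],\ i-t_1\leq j\leq i+t_2\},
\end{equation}
each of which has size at most $t+1$.

Let $\bfc\in\cB(\bfy)$ and define $\bfz$ as before. Say that $\bfz$ omits $a$ symbols of $\bfc$ and $b$ symbols of $\bfy$. The former were deleted and the latter inserted, so $a+b\leq t$. Since $a-b=n-m$, we get $a\leq t_1$ and $b\leq t_2$. Thus, for $h\in[n-t_1]$, the positions of $z_h$ satisfy
\[
h\leq i\leq h+t_1,\qquad h\leq j\leq h+t_2 .
\]
It follows that $i-t_1\leq j\leq i+t_2$, so $c_i\in S_i$. Therefore $d_H(\bfc,S)\leq t_1\leq t$, and the last two paragraphs of the proof of Theorem~\ref{thm:main} apply with $t+1$ in place of $2t+1$.
\end{IEEEproof}

An $[n,k]_q$ RS code consists of the words $(f(\alpha_1),\ldots,f(\alpha_n))$ with $f\in\Fq[x]$ and $\deg f<k$, for fixed distinct $\alpha_1,\ldots,\alpha_n\in\Fq$. We use the following result of Guruswami and Sudan~\cite{GS}. Given $N$ distinct points of $\Fq^2$ and integers $k\geq2$ and $s>\sqrt{(k-1)N}$, one can list all polynomials of degree less than $k$ that pass through at least $s$ of the points, in time polynomial in $N$, $k$ and $q$.

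\begin{cor}\label{cor:rs}
Let $\cC$ be an $[n,k]_q$ RS code with $2\leq k\leq n$, and let $t\geq0$ be an integer with
\[
t<n-\sqrt{(k-1)\,n\,(t+1)} .
\]
Then $\cC$ can be list decoded from $t$ insdels in time polynomial in $n$ and $q$. The decoding is unique if $2t<\ded(\cC)$.
\end{cor}

\begin{IEEEproof}
Lists of size at most $t+1$ give at most $n(t+1)$ points $(\alpha_i,\beta)$ with $\beta\in S_i$. The Guruswami--Sudan algorithm with $s=n-t$ therefore performs the list recovery required in Theorem~\ref{thm:short}, with $T$ and $L$ polynomial in $n$ and $q$.
\end{IEEEproof}

\begin{remark}
The condition in~\cite[Corollary~II.3]{BCWY} has $2t+1$ under the square root where ours has $t+1$. Both conditions force $tk=O(n)$.
\end{remark}

\subsection{A Matching Lower Bound}

For general codes, with $\rho$ and $L$ unchanged, the lists in~\eqref{eq:short} cannot be shortened further.

\begin{prop}\label{prop:tight}
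Let $t=\rho n$ be an integer with $1\leq t<n/2$, and let $q>t$. For some $L\geq 1$ there is a $(\rho,t,L)$-list-recoverable code $\cC\subseteq\Fq^n$ that is not a $(\rho,L)$-list decodable insdel code.
\end{prop}

\begin{IEEEproof}
Choose $\bfy\in\Fq^{n-t}$ whose first $t+1$ symbols are distinct. Let $\cC$ consist of all words of length $n$ that contain $\bfy$ as a subsequence, and put $L=|\cC|-1\geq1$. Then $\cB(\bfy)=\cC$ has more than $L$ elements.

Now take any lists $S_1,\ldots,S_n$ of size at most $t$. There is a $j\in[t+1]$ with $y_j\notin S_{t+1}$. Write $\bfy$ in positions $t+2-j,\ldots,n+1-j$, so that $y_j$ occupies position $t+1$. Fill each of the $t$ remaining positions $i$ with a symbol outside $S_i$, which is possible because $q>t$. The resulting word $\bfc$ is in $\cC$ and has $d_H(\bfc,S)\geq t+1$. Hence at most $|\cC|-1=L$ codewords miss at most $t$ of the lists.
\end{IEEEproof}

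\begin{remark}
In this example $\bfy$ arises from each codeword by deletions alone. The input list size for deletion-only decoding in~\cite[Remark~II.2]{BCWY} should therefore be read as $t+1$ rather than $t$.
\end{remark}

\end{document}
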